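# Sharp Minimax Bounds for Regression from Poisoned Inputs and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who controls a training set can move every input by an imperceptible amount without touching any label. We ask how much this costs the best possible learner of an $s$-smooth regression function on a $d$-dimensional cube. We determine the minimax risk up to constant factors for every sample size $n$, every perturbation radius $\varepsilon$, every $L_q$ loss and every log-concave noise density, with constants that do not depend on the noise. For Gaussian noise and finite $q$, the risk is of order
$$n^{-\frac{s}{2s+d}}+\big(\varepsilon/\sqrt{\Lambda}\big)^{\frac{s}{s+1}}+\varepsilon^{\min(s,1)},\qquad \Lambda=\log\big(e+n\varepsilon^{\frac{2s+d}{s+1}}\big).$$
This can exceed the sum of the clean risk and the infinite-sample risk by a power of $n$. We also obtain sharp rates for Gaussian regression under Wasserstein budgets of every finite order, and for binary classification.

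## 1 Introduction

Training data often come from sources that the learner does not control. An attacker with access to such a source can degrade a model by changing the inputs slightly while leaving the labels correct [8, 16]. Tao et al. [18] model such attacks by a ball in the $\infty$-Wasserstein distance and show that adversarial training minimizes an upper bound on the resulting risk. These works do not determine how much of the damage is unavoidable.

Existing minimax theory can be sorted by when the attacker acts. If test inputs are moved by $\varepsilon$, the rate for an $s$-smooth regression function is the clean rate $n^{-s/(2s+d)}$ of Stone [17] plus $\varepsilon^{\min(s,1)}$ [15]. At training time, most work lets the attacker replace a small fraction of the sample arbitrarily [3, 21]. Small changes to all of the sample, known as *Wasserstein contamination*, have been studied for parametric models [12, 22]. The closest work to ours is that of Chao and Dobriban [2]. For Wasserstein budgets of finite order, they solve location estimation, linear regression with perturbed responses, and density estimation at a point. Regression with errors in variables [6] also perturbs the inputs, but by independent noise of known law.

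To our knowledge, the minimax rate of nonparametric regression with adversarially perturbed training inputs has remained open. The lower bounds of [3, 12] and the rates of [2] suggest a form for the answer: the clean rate plus a term that depends on $\varepsilon$ alone. We solve the problem and find that this form fails. The attacker can correlate its displacements with the label noise. This erases the signal from typical labels and leaves the learner with only the extreme ones.

We make three contributions.

1. We characterize the minimax risk under perturbations of radius $\varepsilon$ by one equation, valid for all log-concave noise densities and all $L_q$ losses. The lower bound uses an attacker that treats each example separately and never changes a label. The upper bound holds against one that sees the whole sample and also moves the labels.

2. We solve the equation for four types of noise. The rate depends on the tails of the noise, and it can involve a product of powers of $n$ and $\varepsilon$.

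3. For Gaussian noise and a budget on the average $p$-th power of the displacement, we find the rate for all $p$ and $q$. It has an elbow at $q=p(s+1)/s$, and one estimator attains it without knowing $p$, $q$ or $\varepsilon$. We also find the minimax excess risk in binary classification.

## 2 A Brief Review of the Minimax Framework and Le Cam's Method

Let $\Omega=[0,1)^d$, and let $|\cdot|$ be the sup norm. Fix $s>0$ and put $k=\lceil s\rceil-1$. The Hölder class $\mathcal F_s$ contains the functions on $\Omega$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $1$. The clean sample consists of $n$ i.i.d. pairs
$$Y_i=f(X_i)+\xi_i,\qquad f\in\mathcal F_s .$$
The input $X_i$ has an unknown density $\pi$ on $\Omega$ with $1/2\le\pi\le2$. The noise $\xi_i$ is independent of $X_i$ and has a known log-concave density $\varphi$.

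The adversary knows $f$, $\pi$ and the sample. It hands the learner pairs $(X_i',Y_i')\in\Omega\times\mathbb R$. Write $\Delta_i=\max(|X_i'-X_i|,|Y_i'-Y_i|)$. For $\varepsilon\in[0,1]$, the budget of order $p$ is
$$\max_i\Delta_i\le\varepsilon\quad(p=\infty),\qquad\qquad \mathbb E\,\frac1n\sum_i\Delta_i^p\le\varepsilon^p\quad(1\le p<\infty).$$
We call an adversary *simple* if $Y_i'=Y_i$ and $X_i'$ is a fixed function of $(X_i,Y_i)$. It then produces i.i.d. data from a law within $p$-Wasserstein distance $\varepsilon$ of the clean law. For $1\le q\le\infty$, the minimax risk is
$$R_{p,q}(n,\varepsilon)=\inf_{\hat f}\ \sup_{f,\ \pi,\ \text{adversary}}\ \mathbb E\,\|\hat f-f\|_{L_q(\Omega)} .$$
Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $s,d,p,q$. We write $s\wedge1=\min(s,1)$ and $H^2(Q_0,Q_1)=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$.

**Lemma 1** (Le Cam; see [19, Chapter 2]). *Let $\omega$ be uniform on $\{0,1\}$, and observe $N$ i.i.d. draws from $Q_\omega$. Every guess of $\omega$ is wrong with probability at least $\alpha^{2N}/4$, where $\alpha=1-H^2(Q_0,Q_1)/2$ and $0^0=1$.*

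As in [2, 20], we apply the lemma to poisoned laws, which the adversary chooses separately under each hypothesis, and we measure the loss on the clean parameter. If the adversary can achieve $Q_0=Q_1$ from regression functions $f_0$ and $f_1$, the triangle inequality gives
$$R_{p,q}(n,\varepsilon)\ge\tfrac12\|f_0-f_1\|_q\quad\text{for all }n. \tag{1}$$
This is the modulus of continuity bound [3, 5, 12]. We will see that it is too weak here.

## 3 On the Statistical Limits of Learning from Poisoned Inputs

Throughout this section $p=\infty$. Let $J$ be the interval $\{\varphi>0\}$. For $a\in\mathbb R$, $u\in J$ and $\delta,\eta\ge0$, define
$$t_a(u)=\Big(1-\frac{\varphi(u+a)}{\varphi(u)}\Big)_+,\qquad D(\delta,\eta)=\max_{\pm}\ \mathbb E\big(t_{\pm\delta}(\xi)-\eta\big)_+^2 .$$
Informally, a bump of width $h$ and height $\delta=h^s$ changes the local frequency of a label value by the relative amount $t_{\pm\delta}$. Moving inputs by $\varepsilon$ can change that frequency by about $\eta=\varepsilon/h$. The quantity $D$ measures the evidence that remains.

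Let $\ell_q(h)=1$ for $q<\infty$ and $\ell_\infty(h)=\log(e/h)$. The *critical width* is
$$h_*=\inf\big\{h\in(0,1]:\ n h^d\,D(h^s,\varepsilon/h)\ge\ell_q(h)\big\},\qquad\inf\emptyset=1. \tag{2}$$
Theorems 1 and 2 below show that
$$R_{\infty,q}(n,\varepsilon)\asymp h_*^s+\varepsilon .$$
We first record what we need from log-concavity.

**Proposition 1.** *For $\delta>0$, the function $t_\delta$ is nondecreasing on $J$. For fixed $u$, both $t_\delta(u)$ and $t_{-\delta}(u)$ are nondecreasing in $\delta\ge0$. The left side of the inequality in (2) is nondecreasing in $h$, and $h_*\ge\max(\varepsilon,n^{-1/d})$.*

*Proof.* Increments of the concave function $\log\varphi$ are nonincreasing, which gives the first claim. The map $\delta\mapsto\log\varphi(u\pm\delta)-\log\varphi(u)$ is concave and vanishes at $0$, so it is nonincreasing once it is negative. This gives the second claim. Hence $D$ is nondecreasing in $\delta$, and it is clearly nonincreasing in $\eta$. Finally, $D\le1$, and $D=0$ when $\eta\ge1$. ∎

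We now describe the attack. Let $g^0$ be the bump of Proposition 2(c) in the appendix, and let $g^1$ be its mirror image in the first coordinate. Removing a bump by a small transport is also the mechanism behind the density estimation rate in [2]. Here we transport separately for each label value, and we skip the values for which this is too expensive.

**Lemma 2** (Flattening). *Let $X$ be uniform on a cube $z_0+[0,b)^d$, and let $\delta=b^s$. For $j\in\{0,1\}$, consider the model $Y=\delta g^j((X-z_0)/b)+\xi$. For every $\theta\ge0$ there are simple attacks on the two models that keep $X$ in the cube and produce laws $Q_0,Q_1$ with the following properties.*

*(a) $|X'-X|\le\theta b$.*

*(b) $H^2(Q_0,Q_1)\le16\,D(\delta,\theta/2)$, and $Q_0=Q_1$ if $\theta\ge1$.*

*(c) $\mathbb E|X'-X|^r\le b^r\big(\mathbb E\,t_\delta(\xi)^r+\mathbb E\,t_{-\delta}(\xi)^r\big)$ for every $r\ge1$.*

*Proof.* Rescale the cube to $[0,1)^d$, and write $x=(w,z)$, where $w$ is the first coordinate. A *fiber* is a segment on which $(z,y)$ is fixed. On a fiber, the joint density under hypothesis $j$ is
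$$v_j(w)=\varphi\big(y-\delta g^j(w,z)\big).$$
Since $v_1(w)=v_0(1-w)$, the two functions have the same integral $\bar v$. We ignore fibers with $\bar v=0$. By log-concavity, both functions are at least $\underline v=\min(\varphi(y),\varphi(y-\delta))$. Put $\gamma=1-\underline v/\bar v\in[0,1]$.

If $\gamma>\theta$, the adversary leaves the fiber alone. If $\gamma\le\theta$, it replaces $w$ by $F_j(w)=\int_0^w v_j/\bar v$. This variable is uniform, so both poisoned densities equal $\bar v$ on the fiber. From $v_j/\bar v\ge1-\gamma$ we get $F_j(w)\ge(1-\gamma)w$ and $1-F_j(w)\ge(1-\gamma)(1-w)$. Hence $|F_j(w)-w|\le\gamma$. This proves (a) and the second claim in (b).

For $\eta\ge0$ and $r\ge1$, let $G_{\eta,r}(v)=v\,(1-\eta-\underline v/v)_+^r$, with $G_{\eta,r}(0)=0$. This function is convex in $v$, being the perspective of a convex function. Fix $x$, and put $a=\delta g^0(x)\in[0,\delta]$ and $u=y-a$. Wherever $v_0>0$, Proposition 1 gives
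$$1-\underline v/v_0=\max\big(t_a(u),t_{a-\delta}(u)\big)\le\max\big(t_\delta(u),t_{-\delta}(u)\big).$$
Therefore
$$\iint G_{\eta,r}(v_0)\,dy\,dx\le\mathbb E(t_\delta(\xi)-\eta)_+^r+\mathbb E(t_{-\delta}(\xi)-\eta)_+^r. \tag{3}$$
By Jensen's inequality, $\bar v\gamma^r=G_{0,r}(\bar v)\le\int G_{0,r}(v_0)\,dw$. Integrating over fibers and using (3) proves (c).

For (b), let $\eta=\theta/2$ and $G=G_{\eta,2}$. Only the fibers with $\gamma>2\eta$ contribute to $H^2$. On such a fiber,
$$\eta^2\bar v\le G(\bar v)\le\int G(v_0)\,dw=\int G(v_1)\,dw .$$
For $v\ge\underline v$ we also have $(\sqrt v-\sqrt{\underline v})^2\le v(1-\underline v/v)^2\le2G(v)+2\eta^2v$. Since $v_0,v_1\ge\underline v$,
$$\int(\sqrt{v_0}-\sqrt{v_1})^2dw\le\sum_{j=0}^1\int(\sqrt{v_j}-\sqrt{\underline v})^2dw\le8\int G(v_0)\,dw .$$
Integrating over fibers and using (3) gives $H^2\le16D(\delta,\eta)$. ∎

**Theorem 1.** *For every log-concave $\varphi$, $n\ge1$, $\varepsilon\in[0,1]$ and $q\in[1,\infty]$, we have $R_{\infty,q}(n,\varepsilon)\gtrsim h_*^s+\varepsilon$. This holds even if only simple adversaries are allowed.*

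*Proof.* Let $h=h_*/2$ and $D=D(h^s,\varepsilon/h)$, so that $nh^dD<\ell_q(h)$. Put $b=1/\lceil32/h\rceil$, which lies in $[h/64,h/32]$. Split $\Omega$ into $M=b^{-d}$ cubes with corners $z_j$. Take $\pi$ uniform, draw $\omega$ uniformly from $\{0,1\}^M$, and let
$$f_\omega(x)=\sum_j b^sg^{\omega_j}\big((x-z_j)/b\big)\in\mathcal F_s .$$
In each cube, run the attack of Lemma 2 with $\theta=2\varepsilon/h$. It is within budget because $\theta b\le\varepsilon$. By Proposition 1, the number $\alpha=1-H^2(Q_0,Q_1)/2$ satisfies $1-\alpha^2\le H^2(Q_0,Q_1)\le16D$.

Condition on which cube contains each $X_i$. This assignment is independent of $\omega$ and unchanged by the attack. Let $N_j$ be the number of points in cube $j$. The pairs formed by $\omega_j$ and the data in cube $j$ are now independent across $j$. By Lemma 1, any guess of $\omega_j$ errs with conditional probability at least $\alpha^{2N_j}/4$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
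$$\bar\alpha:=\mathbb E\,\alpha^{2N_j}=\big(1-b^d(1-\alpha^2)\big)^n\ge e^{-32nb^dD}\ge e^{-\ell_q(h)} .$$

Given $\hat f$, guess $\omega_j$ by the bump that is closer to $\hat f$ in $L_1$ on cube $j$. The two bumps have disjoint supports, so a wrong guess forces an $L_1$ error of at least $b^{s+d}\|g^0\|_1$ on that cube. For $q<\infty$, summing over cubes gives
$$\mathbb E\|\hat f-f_\omega\|_q\ge\mathbb E\|\hat f-f_\omega\|_1\ge b^s\|g^0\|_1/(4e)\gtrsim h_*^s .$$

For $q=\infty$, one wrong guess forces a loss of at least $b^s\|g^0\|_1$. The posterior of $\omega$ is a product, so the best guess of the whole vector is made bit by bit. By Proposition 4, all guesses are right with probability at most
$$\mathbb E\prod_j\big(1-\alpha^{2N_j}/4\big)\le(1-\bar\alpha/4)^M\le e^{-8/e},$$
because $\bar\alpha\ge h/e$ and $M\ge32/h$. The risk is again $\gtrsim h_*^s$.

For the term $\varepsilon$, let $S$ replace $x_1$ by $x_1+\frac\varepsilon2x_1(1-x_1)$ and fix the other coordinates. If $X$ has density $\pi_1(x)=1+\frac\varepsilon2(1-2x_1)$, then $S(X)$ is uniform. Let $f_0(x)=x_1/2$ and $f_1=f_0\circ S$, both of which lie in $\mathcal F_s$. The attack $X'=S(X)$ turns the model $(f_1,\pi_1)$ into the clean model with function $f_0$ and uniform inputs. Since $\|f_0-f_1\|_1=\varepsilon/24$, inequality (1) completes the proof. ∎

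We turn to the estimator. Its parameters are a nondecreasing function $\psi:\mathbb R\to[-1,1]$ and a number $\rho\ge0$. The constants $C_0\ge1$ and $m_0$ are those of Proposition 2.

A *window* is a half-open dyadic cube $W\subseteq\Omega$. If $W$ has side $b$, let $W^+$ be the concentric closed cube of side $3b$, and put $\rho_b=\rho+2C_0b^s$. Split $W$ into $m_0^d$ equal subcubes, called *cells*. For a cell $V$, let $K_V(x)=\operatorname{dist}(x,\mathbb R^d\setminus V)/b$. This function takes values in $[0,1]$, vanishes outside $V$ and is $(1/b)$-Lipschitz. Its integral is $c_1b^d$ for a constant $c_1\in(0,1)$. For a function $u$ on $W$, define
$$S_V(u)=\sum_iK_V(X_i')\,\psi\big(Y_i'-u(X_i')\big).$$
Increasing $u$ on $V$ can only decrease $S_V(u)$. We say that $u$ is *$r$-balanced* on $W$ if
$$S_V(u+r)<0<S_V(u-r)\quad\text{for every cell }V\text{ of }W .$$

The estimator has two steps.

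1. For each window $W$ of side $b$, let $P_W$ be the first $2\rho_b$-balanced polynomial in a fixed enumeration of the polynomials of degree at most $k$ with rational coefficients. If there is none, let $P_W=0$.
2. Given $x$, start from the interval $[-1,1]$. Go through the windows containing $x$ in decreasing order of size. Intersect the current interval with $[P_W(x)-9\rho_b,\,P_W(x)+9\rho_b]$, unless the result would be empty. Let $\hat f(x)$ be the midpoint of the limiting interval.

The second step is the interval intersection rule of [7], run from coarse to fine scales as in the reverse Lepski method of [11].

Call a window of side $b$ *good* if $f$ is $\rho_b$-balanced on it, and *bad* otherwise. For a family $\mathcal W$ of windows, let $B_{\mathcal W}(x)$ be the largest side of a member containing $x$, or $0$ if there is none.

**Lemma 3.** *Let $b_0\le1$ be a power of two.*

*(a) If $\mathcal W$ is the family of bad windows of side at least $b_0$, then $|\hat f(x)-f(x)|\lesssim\rho+b_0^s+B_{\mathcal W}(x)^s$ for every $x$.*

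*(b) Let $\mathcal W$ be any random family of windows of side at least $b_0$. If each window of side $b$ belongs to $\mathcal W$ with probability at most $C\exp(-c(b/b_0)^d\ell_q(b_0))$, then $\mathbb E\|B_{\mathcal W}^s\|_q\lesssim b_0^s$.*

*Proof.* (a) Let $W$ be a good window of side $b$, and let $T$ be the polynomial of Proposition 2(a). Since $|T-f|\le\rho_b$ on $W$, the polynomial $T$ is $2\rho_b$-balanced. Hence $P_W$ is $2\rho_b$-balanced too. If $P_W-T\ge4\rho_b$ throughout a cell $V$, then
$$0<S_V(P_W-2\rho_b)\le S_V(T+2\rho_b)<0,$$
which is impossible. The same holds with $P_W$ and $T$ exchanged. Proposition 2(b) now gives $|P_W-T|\le8\rho_b$ on $W$, so $|P_W-f|\le9\rho_b$ on $W$.

If $B_{\mathcal W}(x)=1$, the claim follows from $|\hat f-f|\le2$. Otherwise let $b=\max(b_0,2B_{\mathcal W}(x))$. All windows of side at least $b$ that contain $x$ are good. Their intervals contain $f(x)$, so none is skipped. Thus $|\hat f(x)-f(x)|\le18\rho_b$.

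(b) For $q<\infty$, summing over dyadic $b\ge b_0$ gives
$$\mathbb E\int B_{\mathcal W}^{sq}\le C\sum_b b^{sq}e^{-c(b/b_0)^d}\lesssim b_0^{sq},$$
and Jensen's inequality finishes this case. For $q=\infty$, choose a constant $L\ge1$ with $cL^d\ge s+d$. There are at most $2b_0^{-d}$ windows of side at least $Lb_0$, and each belongs to $\mathcal W$ with probability at most $Cb_0^{s+d}$. Hence $\mathbb E\sup B_{\mathcal W}^s\le(Lb_0)^s+2Cb_0^s$. ∎

It remains to choose $\psi$. Robust tests built from a modified likelihood ratio go back to Huber [9], who caps its extreme values. Our score discards its moderate values. Monotone likelihood ratios are also used in [4] to approach two-point rates for log-concave location families without contamination.

**Theorem 2.** *For every log-concave $\varphi$, $n\ge1$, $\varepsilon\in[0,1]$ and $q\in[1,\infty]$, we have $R_{\infty,q}(n,\varepsilon)\lesssim h_*^s+\varepsilon$.*

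*Proof.* Let $h=2h_*$ and $A=32\cdot3^d/c_1$. If $2Ah>1$, the estimator $\hat f=0$ suffices. Otherwise let $b_0\in[Ah,2Ah)$ be a power of two, and put $\delta=h^s$, $\eta=\varepsilon/h$ and $D=D(\delta,\eta)$. Proposition 1 gives $nh^dD\ge\ell_q(h)$ and $\eta<1$. After changing the sign of all labels if necessary, we may assume that $D=\mathbb E(t_\delta(\xi)-\eta)_+^2$.

Let $\psi_0=(t_\delta-\eta)_+$ on $J$. Extend it by $0$ to the left of $J$ and by $1-\eta$ to the right, so that it is nondecreasing on $\mathbb R$. Put $\mu_0=\mathbb E\psi_0(\xi)$ and $\mu_1=\mathbb E\psi_0(\xi-\delta)$. At points of $J$ where $\psi_0>0$, we have $\varphi(u+\delta)/\varphi(u)=1-\eta-\psi_0(u)$. Therefore
$$\mu_1=\int_J\psi_0(u)\varphi(u+\delta)\,du=(1-\eta)\mu_0-D .$$

Run the estimator with
$$\psi=\psi_0-\tfrac12(\mu_0+\mu_1),\qquad\rho=\delta+\varepsilon+C_0\varepsilon^{s\wedge1}.$$
Since $\varepsilon<h$, we have $\rho\lesssim h^s+\varepsilon$. Define $U_i^+=\psi(\xi_i)$ and $U_i^-=-\psi(\xi_i-\delta)$. Using $0\le\psi_0(\xi-\delta)\le\psi_0(\xi)$ and $\mu_0^2\le\mathbb E\psi_0(\xi)^2=D$, we obtain
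$$\mathbb EU_i^\pm=\mu:=\tfrac12(D+\eta\mu_0),\qquad\mathbb E|U_i^\pm|\le2\mu_0,\qquad\mathbb E(U_i^\pm)^2\le2D. \tag{4}$$

Fix a window $W$ of side $b\ge b_0$, a cell $V$ of $W$, and a sign. By Proposition 2(a), $|Y_i'-f(X_i')-\xi_i|\le\rho-\delta$. If $X_i\notin W^+$, then $K_V(X_i)=K_V(X_i')=0$. Monotonicity of $\psi$ and the Lipschitz bound on $K_V$ thus give
$$\pm S_V(f\mp\rho_b)\ \ge\ \sum_iK_V(X_i')U_i^\pm\ \ge\ \sum_iZ_i,\qquad Z_i=K_V(X_i)U_i^\pm-\frac\varepsilon b\,|U_i^\pm|\,\mathbf 1\{X_i\in W^+\}.$$
The variables $Z_i$ are i.i.d. and do not involve the adversary. We have $\varepsilon/b\le\eta/A$, $\eta\mu_0\le2\mu$ and $\Pr(X_i\in W^+)\le2\cdot3^db^d$. By (4),
$$\mathbb EZ_i\ge\frac{c_1}2b^d\mu-\frac{8\cdot3^d}{A}b^d\mu=\frac{c_1}4b^d\mu\ge\frac{c_1}8b^dD .$$
Moreover, $|Z_i|\le2$ and $\mathbb EZ_i^2\le16\cdot3^db^dD$. Proposition 3 yields $\Pr(\sum_iZ_i\le0)\le\exp(-cnb^dD)$.

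A union bound over cells and signs shows that $W$ is bad with probability at most $2m_0^d\exp(-cnb^dD)$. Since $nb^dD\ge(b/b_0)^d\ell_q(b_0)$, Lemma 3 bounds the risk by a constant times $\rho+b_0^s\lesssim h_*^s+\varepsilon$. ∎

**Remark 1.** The constants in both theorems are independent of $\varphi$. The noise may therefore have any scale, be asymmetric, have bounded support, or change with $n$.

**Remark 2.** The lower bound uses only simple adversaries. Coordinating across examples and moving labels therefore increase the minimax risk by at most a constant factor.

## 4 Applications

We first solve (2) for four noise densities. We then apply the same attack and estimator to average budgets and to classification. Let $r_n=n^{-s/(2s+d)}$ for $q<\infty$, and $r_n=(\log(en)/n)^{s/(2s+d)}$ for $q=\infty$. Put
$$\Lambda=\log\big(e+n\varepsilon^{\frac{2s+d}{s+1}}\big),\qquad\kappa=\min\Big\{\frac s{s+1},\ \frac{s+d/q}{s+1+d/p}\Big\}.$$

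*Table 1. Minimax risks up to constant factors. The first four rows have $p=\infty$ and $q<\infty$.*

| Setting | Minimax risk |
|---|---|
| Gaussian noise (Lemma 4) | $r_n+(\varepsilon/\sqrt\Lambda)^{s/(s+1)}+\varepsilon^{s\wedge1}$ |
| Noise density vanishing to order $\beta>1$ (Lemma 5) | $r_n+(\varepsilon^{\beta-1}/n)^{s/(2s+d+(\beta-1)(s+1))}+\varepsilon^{s\wedge1}$ |
| Laplace noise (Lemma 6) | $r_n+\varepsilon^{s/(s+1)}$ |
| Uniform noise (Lemma 6) | $n^{-s/(s+d)}+\varepsilon^{s\wedge1}$ |
| Gaussian noise, $p<\infty$, any $q$ (Lemma 7) | $r_n+\varepsilon^\kappa$ |
| Binary classification, any $p$ (Lemma 8) | $n^{-s/(2s+d)}+\varepsilon^{s/(s+1)}$ |

### 4.1 Types of label noise

In this subsection $p=\infty$ and $q<\infty$. We write $h_n=n^{-1/(2s+d)}$ and $\Gamma(h)=nh^dD(h^s,\varepsilon/h)$. All four densities are symmetric, so only $t_\delta$ needs to be considered.

**Lemma 4** (Gaussian noise). *If $\xi\sim\mathcal N(0,1)$, then*
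$$R_{\infty,q}(n,\varepsilon)\asymp r_n+(\varepsilon/\sqrt\Lambda)^{s/(s+1)}+\varepsilon^{s\wedge1}.$$

*Proof.* Here $t_\delta(u)=(1-e^{-\delta u-\delta^2/2})_+$. Let $0<\delta\le1$ and $\tau=\eta/\delta$. From $1-e^{-x}\le x$ we get
$$D(\delta,\eta)\le\delta^2\,\mathbb E(\xi+\tfrac12-\tau)_+^2\lesssim\delta^2e^{-\tau^2/4}. \tag{5}$$
Now let $\delta,\eta\le1/4$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $t_\delta(u)\ge\eta+\delta$ for $u\ge2\tau+2$. Hence
$$D(\delta,\eta)\ge\delta^2\Pr(\xi\ge2\tau+2)\gtrsim\delta^2e^{-4\tau^2}. \tag{6}$$

Put $h_\varepsilon=(\varepsilon/\sqrt\Lambda)^{1/(s+1)}$. By Theorems 1 and 2, it suffices to show that $h_*\asymp h_n+h_\varepsilon+\varepsilon$. Let $\nu=(2s+d)/(s+1)$ and $N=n\varepsilon^\nu$. At width $h$ we have $\tau=\varepsilon/h^{s+1}$, and so $nh^{2s+d}\tau^\nu=N$.

Suppose that $\Gamma(h)\ge1$. Then (5) gives $h\gtrsim h_n$. It also shows that either $\tau\le1$ or $e^{\tau^2/4}\lesssim N$. In both cases $\tau\lesssim\sqrt\Lambda$, that is, $h\gtrsim h_\varepsilon$. Together with $h_*\ge\varepsilon$, this proves the lower bound on $h_*$.

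Conversely, let $h=L(h_n+h_\varepsilon+\varepsilon)$ with $L\ge4$. If $h^s>1/4$, then $h_*\le1\lesssim h$. Otherwise (6) applies with $\tau^2\le\Lambda/L^2$. Also,
$$nh^{2s+d}\ge L^{2s+d}\max(1,N\Lambda^{-\nu/2})\gtrsim L^{2s+d}e^{\Lambda/2}.$$
Thus $\Gamma(h)\gtrsim L^{2s+d}$, and $\Gamma(h)\ge1$ for a large enough constant $L$. ∎

A similar gain of a square root of a logarithm from Gaussian tails appears in mean estimation with data missing not at random [14] and in adaptive robust confidence intervals [13]. For bounded noise, the gain can be a power of $n$.

**Lemma 5** (Bounded noise). *Let $\varphi(u)\propto(1-|u|)_+^\beta$ with $\beta>1$. With constants that also depend on $\beta$,*
$$R_{\infty,q}(n,\varepsilon)\asymp r_n+\big(\varepsilon^{\beta-1}/n\big)^{\frac{s}{2s+d+(\beta-1)(s+1)}}+\varepsilon^{s\wedge1}.$$

*Proof.* Since $t_\delta$ is nondecreasing, the values $u\ge0$ contribute at least half of $D$. For such $u$ put $v=1-u$. Then $t_\delta(u)=1-(1-\delta/v)_+^\beta$, which lies between $\min(1,\delta/v)$ and $\beta\delta/v$. Hence
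$$D(\delta,\eta)\lesssim\delta^2\int_0^{\min(1,\beta\delta/\eta)}v^{\beta-2}\,dv\lesssim\delta^2\min(1,\delta/\eta)^{\beta-1}.$$
If $\delta,\eta\le1/8$, put $v_0=\min(1,\delta/(2\eta))\ge4\delta$. For $v\in[v_0/2,v_0]$ we have $t_\delta-\eta\ge\delta/(2v)$. Integrating over this range gives a matching lower bound on $D$. Thus
$$\Gamma(h)\lesssim nh^{2s+d}\min(1,h^{s+1}/\varepsilon)^{\beta-1},$$
and the reverse inequality holds when $h\ge8\varepsilon$ and $h^s\le1/8$. It follows that
$$h_*\asymp h_n+(\varepsilon^{\beta-1}/n)^{1/(2s+d+(\beta-1)(s+1))}+\varepsilon,$$
and Theorems 1 and 2 give the claim. ∎

**Lemma 6** (Laplace and uniform noise). *If $\varphi(u)=e^{-|u|}/2$, then $R_{\infty,q}(n,\varepsilon)\asymp r_n+\varepsilon^{s/(s+1)}$. If $\xi$ is uniform on $(-1,1)$, then $R_{\infty,q}(n,\varepsilon)\asymp n^{-s/(s+d)}+\varepsilon^{s\wedge1}$.*

*Proof.* Let $\delta\le1$. For Laplace noise, $t_\delta\le1-e^{-\delta}$, with equality on $u\ge0$. Hence $\frac12(\delta/2-\eta)_+^2\le D(\delta,\eta)\le(\delta-\eta)_+^2$, which gives $h_*\asymp h_n+\varepsilon^{1/(s+1)}$. For uniform noise, $t_\delta$ is the indicator of $[1-\delta,1)$. Hence $D(\delta,\eta)=\frac\delta2(1-\eta)_+^2$, which gives $h_*\asymp n^{-1/(s+d)}+\varepsilon$. ∎

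### 4.2 Other budgets and learning problems

With an average budget, the adversary can afford to move the rare examples that have extreme labels. It can also concentrate its effort on a small region.

**Lemma 7** (Budgets of finite order). *Let $\xi\sim\mathcal N(0,1)$, $1\le p<\infty$ and $1\le q\le\infty$. Then $R_{p,q}(n,\varepsilon)\asymp r_n+\varepsilon^\kappa$. The lower bound holds for simple adversaries. The upper bound is attained by an estimator that does not depend on $p$, $q$ or $\varepsilon$.*

*Proof.* *Lower bound.* Theorem 1 with $\varepsilon=0$, combined with (5), gives the term $r_n$. Next, take $\pi$ uniform and $1/b$ an integer. Apply Lemma 2 with $\theta=1$, so that $Q_0=Q_1$. Since $t_{\pm\delta}(u)\le\delta(|u|+1)$, part (c) bounds the mean $p$-th power of the displacement within a cube by $Cb^{p(s+1)}$.

Comparing the bump $g^0$ with the bump $g^1$ in every cube costs at most $Cb^{p(s+1)}$ and separates the two functions by $cb^s$ in $L_q$. Doing so in a single cube, with $f=0$ elsewhere, costs at most $Cb^{d+p(s+1)}$ and separates them by $cb^{s+d/q}$. In each case, take the largest $b$ for which the cost bound is at most $\varepsilon^p$, and apply (1). This gives the two exponents in $\kappa$.

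*Upper bound.* Run the estimator with $\rho=0$ and $\psi(u)=\max(-1,\min(u,1))$. Let $b_0\le1$ be the smallest power of two with $nb_0^{2s+d}\ge\ell_q(b_0)$, so that $b_0^s\asymp r_n$. Fix a window $W$ of side $b\ge b_0$. Put $U_i^\pm=\pm\psi(\xi_i\pm b^s)$, and note that $\mathbb E[U_i^\pm\mid X_i]\gtrsim b^s$. Let $I_W$ be the set of indices $i$ with $X_i\in W$ or $X_i'\in W$. We have
$$|Y_i'-f(X_i')-\xi_i|\le\Delta_i+C_0\Delta_i^{s\wedge1}\le C_0b^s+2C_0\Delta_i/b .$$
Because $\psi$ is nondecreasing, $1$-Lipschitz and bounded by $1$, every cell $V$ of $W$ satisfies
$$\pm S_V(f\mp\rho_b)\ge\sum_iK_V(X_i)U_i^\pm-\frac{3C_0}b\sum_{i\in I_W}\Delta_i. \tag{7}$$

The first sum in (7) has mean at least $2c_2nb^{d+s}$ for a constant $c_2>0$. Call $W$ *typical* if this sum is at least $c_2nb^{d+s}$ for all cells and both signs, and if $W^+$ contains at most $4\cdot3^dnb^d$ clean inputs. By Proposition 3, $W$ is atypical with probability at most $C\exp(-cnb^{2s+d})$. Lemma 3(b) therefore applies to the family of atypical windows.

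Suppose that $W$ is typical and bad. Then (7) gives $\sum_{I_W}\Delta_i\gtrsim nb^{d+s+1}$. We claim that
$$\sum_{i\in I_W}\Delta_i^p\gtrsim nb^{d+p(s+1)}. \tag{8}$$
If at least half of $\sum_{I_W}\Delta_i$ comes from indices with $X_i\in W^+$, then (8) follows from Hölder's inequality, since there are $O(nb^d)$ such indices. Otherwise at least half comes from indices with $\Delta_i\ge b$. In that case $\sum_{I_W}\Delta_i^p\gtrsim nb^{d+s+p}\ge nb^{d+p(s+1)}$.

Let $B=B_{\mathcal W}$, where $\mathcal W$ is the family of typical bad windows of side at least $b_0$. Put $\hat\varepsilon^p=\frac1n\sum_i\Delta_i^p$. The maximal members of $\mathcal W$ are disjoint, so each index lies in $I_W$ for at most two of them. Summing (8) over these members, and also using it for each one alone, gives
$$\int B^{p(s+1)}\lesssim\hat\varepsilon^{\,p},\qquad\sup B\lesssim\hat\varepsilon^{\,1/(s+1+d/p)} .$$
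If $sq\le p(s+1)$, the first bound gives $\|B^s\|_q\lesssim\hat\varepsilon^{\,s/(s+1)}$. For larger finite $q$, use
$$\int B^{sq}\le(\sup B)^{sq-p(s+1)}\int B^{p(s+1)}.$$
For $q=\infty$, use the second bound directly. In all cases $\|B^s\|_q\lesssim\hat\varepsilon^{\,\kappa}$. Since $\kappa<p$, Jensen's inequality gives $\mathbb E\hat\varepsilon^{\,\kappa}\le\varepsilon^\kappa$. Every bad window of side at least $b_0$ is atypical or belongs to $\mathcal W$, so Lemma 3(a) completes the proof. ∎

At $q=\infty$, the exponent $\kappa=s/(s+1+d/p)$ is the one found in [2] for estimating a density at a point. For $q\le p(s+1)/s$, the exponent depends on neither $p$ nor $d$.

**Lemma 8** (Binary classification). *Let $Y\in\{-1,1\}$ satisfy $\mathbb E[Y\mid X]=f(X)$, with $f$ and $\pi$ as before. For every $p\in[1,\infty]$, the minimax excess classification error on clean test data is of order $n^{-s/(2s+d)}+\varepsilon^{s/(s+1)}$. The lower bound holds for simple adversaries.*

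*Proof.* The excess error of a classifier $\hat y$ is $\int|f|\,\mathbf 1\{\hat y\ne\operatorname{sign}f\}\,\pi$.

For the upper bound it suffices to take $p=1$, which allows the most adversaries. Put $\xi=Y-f(X)$ and $\psi(u)=\max(-1,\min(u/3,1))$. Since $|\xi|\le2$ and $\mathbb E[\xi\mid X]=0$, we have $\mathbb E[U_i^\pm\mid X_i]=b^s/3$. The upper bound in Lemma 7 uses nothing else about the noise. It gives $\mathbb E\|\hat f-f\|_1\lesssim n^{-s/(2s+d)}+\varepsilon^{s/(s+1)}$. The classifier $\operatorname{sign}\hat f$ has excess error at most $2\|\hat f-f\|_1$.

For the lower bound it suffices to take $p=\infty$. Let $\pi$ be uniform, let $1/b$ be an integer, and draw uniform bits $\omega_j$. Put
$$f_\omega(x)=\sum_j(-1)^{\omega_j}b^s(g^0-g^1)\big((x-z_j)/b\big).$$
On cube $j$, the excess errors of any classifier under the two values of $\omega_j$ add up to $2b^{s+d}\|g^0\|_1$. As in Theorem 1, the risk is $\gtrsim b^s$ whenever $\mathbb E\alpha^{2N_j}\ge1/2$.

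Without any attack, the two laws within a cube satisfy $H^2\le b^{2s}$. The condition therefore holds when $nb^{2s+d}\le1/2$.

Alternatively, on each fiber the rescaled first coordinate has density $1+yf_\omega\ge1-b^s$. Flattening it as in Lemma 2 moves each input by at most $b^{s+1}$. Afterwards the inputs are uniform and the labels are independent fair signs, so $\alpha=1$. The condition therefore also holds when $b^{s+1}\le\varepsilon$. ∎

## 5 Discussion

The general bound identifies what can be learned from unlimited poisoned data. Let $\lambda\in(0,\infty]$ be the Lipschitz constant of $\log\varphi$, with $\lambda=\infty$ if $J\ne\mathbb R$.

**Corollary 1.** *For every log-concave $\varphi$ and every $q$,*
$$\inf_nR_{\infty,q}(n,\varepsilon)\asymp\min\big\{1,(\varepsilon/\lambda)^{s/(s+1)}\big\}+\varepsilon^{s\wedge1}.$$

*Proof.* By concavity, the larger of the essential suprema of $t_\delta(\xi)$ and $t_{-\delta}(\xi)$ is $1-e^{-\lambda\delta}$. A width $h$ thus satisfies the inequality in (2) for large $n$ exactly when $h(1-e^{-\lambda h^s})>\varepsilon$. The left side is of order $\min(h,\lambda h^{s+1})$. Hence $\inf_nh_*\asymp\min\{1,\ \varepsilon+(\varepsilon/\lambda)^{1/(s+1)}\}$. ∎

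For Gaussian noise $\lambda=\infty$, so no argument of the form (1) can prove a lower bound of larger order than $\varepsilon^{s\wedge1}$. Combining this with Lemma 4 shows that the risk does not split into a clean term and an adversarial term.

**Corollary 2.** *Let $\xi\sim\mathcal N(0,1)$, $s\ge1$, $q<\infty$, $n\ge2$ and $\varepsilon=n^{-s/(2s+d)}$. Then*
$$R_{\infty,q}(n,0)+\inf_mR_{\infty,q}(m,\varepsilon)\asymp\varepsilon,\qquad\text{whereas}\qquad R_{\infty,q}(n,\varepsilon)\asymp\big(\varepsilon/\sqrt{\log n}\big)^{s/(s+1)} .$$

For example, take Lipschitz functions on an interval and $\varepsilon=n^{-1/3}$. Sampling alone costs $n^{-1/3}$, and so does poisoning alone. Together they cost $n^{-1/6}(\log n)^{-1/4}$.

Lemma 4 also shows that, under Gaussian noise, the clean rate is preserved exactly when $\varepsilon\lesssim n^{-(s+1)/(2s+d)}$. For $s\ge1$, the corresponding radius at test time is $n^{-s/(2s+d)}$ [15], which is larger by a power of $n$.

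## 6 Concluding Remarks

We determined the minimax risk of Hölder regression when every training example may be moved by $\varepsilon$, for all log-concave noise densities and all $L_q$ losses. The optimal attack erases the signal at every label value where it can afford to, and the optimal learner relies on the remaining values. The same constructions settle average budgets under Gaussian noise and binary classification.

The estimator of Theorem 2 uses knowledge of $\varphi$, $s$ and $\varepsilon$, and we have not studied its running time. Adapting to an unknown noise density is a natural next step. Another is to find an analogue of (2) for budgets of finite order and general noise.

## References

[1] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

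[3] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

[4] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[5] D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 1988.

[6] J. Fan and Y. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 1993.

[7] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 1997.

[8] H. Huang, X. Ma, S. Erfani, J. Bailey and Y. Wang. Unlearnable examples: making personal data unexploitable. *ICLR*, 2021.

[9] P. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.

[10] K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Annals of Statistics*, 1983.

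[11] H. Liu and C. Gao. Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.

[12] Z. Liu and P.-L. Loh. Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969.

[13] Y. Luo and C. Gao. Adaptive robust confidence intervals. arXiv preprint, 2024.

[14] T. Ma, K. Verchand, T. Berrett, T. Wang and R. Samworth. Estimation beyond missing (completely) at random. arXiv preprint, 2024.

[15] J. Peng and Y. Yang. Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv preprint, 2025.

[16] A. Shafahi, W. R. Huang, M. Najibi, O. Suciu, C. Studer, T. Dumitras and T. Goldstein. Poison frogs! Targeted clean-label poisoning attacks on neural networks. *NeurIPS*, 2018.

[17] C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

[18] L. Tao, L. Feng, J. Yi, S.-J. Huang and S. Chen. Better safe than sorry: preventing delusive adversaries with adversarial training. *NeurIPS*, 2021.

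[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] Q. Xu, K. Bello and J. Honorio. A Le Cam type bound for adversarial learning and applications. arXiv preprint, 2020.

[21] P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. *AAAI*, 2024.

[22] B. Zhu, J. Jiao and J. Steinhardt. Generalized resilience and robust statistics. *Annals of Statistics*, 2022.

## Appendix A: Propositions

This appendix collects the standard facts used above.

**Proposition 2.** *There are a constant $C_0\ge1$, an integer $m_0$ and a function $g^0$, depending only on $s$ and $d$, with the following properties.*

*(a) Every $f\in\mathcal F_s$ satisfies $|f(x)-f(x')|\le C_0|x-x'|^{s\wedge1}$. On every cube of side $b$ in $\Omega$, it is within $C_0b^s$ of a polynomial $T$ of degree at most $k$ with rational coefficients.*

*(b) Let a cube $W$ be split into $m_0^d$ equal cells, and let $P$ be a polynomial of degree at most $k$. Then one of $P$ and $-P$ is at least $\frac12\sup_W|P|$ throughout some cell.*

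*(c) The function $g^0:\mathbb R^d\to[0,1/2]$ is smooth, nonzero and supported in $(0,1/2)\times(0,1)^{d-1}$. Put $g^1(x)=g^0(1-x_1,x_2,\dots,x_d)$. Let $1/b$ be an integer, and let $z_j$ be the corners of the grid cubes of side $b$. Then for all $a_j,a_j'\in[-1,1]$,*
$$\sum_jb^s(a_jg^0+a_j'g^1)\big((x-z_j)/b\big)\in\mathcal F_s .$$

*Proof.* Part (a) follows from Taylor's theorem and a small perturbation of the coefficients.

For (b), let $W$ have side $b$. By equivalence of norms on polynomials of degree at most $k$, the Lipschitz constant of $P$ on $W$ is at most $(C/b)\sup_W|P|$. Take $m_0\ge2C$ and a cell whose closure contains a maximizer of $|P|$ on the closure of $W$.

For (c), start from any nonzero, nonnegative smooth bump with the stated support. The summands have disjoint supports, so the derivatives of the sum of order $i\le k+1$ are $O(b^{s-i})$. Those of order $k$ therefore have increments $O(\min(b^{s-k},b^{s-k-1}|x-x'|))=O(|x-x'|^{s-k})$. Multiplying the bump by a small constant finishes the proof. ∎

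**Proposition 3** (Bernstein's inequality [1]). *Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_i|\le2$ and $\mathbb EZ_i^2\le v$. For every $x>0$,*
$$\Pr\Big(\sum_i(Z_i-\mathbb EZ_i)\le-x\Big)\le\exp\Big(-\frac{x^2}{2nv+3x}\Big).$$
*The same bound holds for the upper tail.*

**Proposition 4** (Negative association [10]). *If $(N_1,\dots,N_M)$ is multinomial and $u_1,\dots,u_M$ are nonnegative nondecreasing functions, then $\mathbb E\prod_ju_j(N_j)\le\prod_j\mathbb E\,u_j(N_j)$.*
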